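# A short proof of the order of magnitude of U-statistics with sample size dependent kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao and Martins-Filho bound the components of the H-decomposition of a U-statistic by the variances of the conditional expectations of its kernel, and they compare those variances with one another. We give a short, self-contained proof of their theorem for independent and identically distributed data and symmetric, square integrable kernels that may depend on the sample size. The proof compares the recursion that defines the components with and without one observation. This gives a sum of nonnegative terms from which both parts of the theorem can be read. No closed form for the components and no binomial identity for the variances is needed.

**Keywords and phrases:** U-statistics, H-decomposition, variance inequalities.

**JEL Classifications:** C12, C14.

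**AMS-MS Classification.** 60E15, 62G05, 62G20.

## 1 Introduction

Smoothing methods often lead to U-statistics whose kernels change with the sample size. Suppose, for instance, that $Z_1,\dots,Z_n$ is a random sample from a density $f$ on $\mathbb{R}$ and that we wish to estimate $\int f^2$. Given a symmetric density $K$ and a bandwidth $a_n\to0$, a natural estimator is the average of $a_n^{-1}K((Z_i-Z_j)/a_n)$ over all pairs $i<j$. The variance of each summand typically diverges, so rates derived for a fixed kernel do not apply. One needs bounds that show how the kernel enters.

Theorem 1 of Yao and Martins-Filho (2015) supplies such bounds for the decomposition of Hoeffding (1961). Let $\sigma_{jn}^2$ be the variance of the conditional expectation of the kernel given $j$ of its arguments. Part (a) of the theorem says that the $j$th component has variance $O(n^{-j}\sigma_{jn}^2)$. Part (b), which goes back to Theorem 5.1 of Hoeffding (1948), says that $\sigma_{cn}^2/c$ is nondecreasing in $c$.

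Their proof follows Lee (1990). It takes from that book an integral representation of the components and their degeneracy, and it counts pairs of index sets by the size of their overlap. It then writes $\sigma_{cn}^2$ as a binomial sum, inverts the sum to obtain (a), and compares its coefficients to obtain (b). The same binomial sum is the standard tool in Koroljuk and Borovskich (1994) and in the recent variance bounds of Nikoo et al. (2026).

There are other routes to (b). Galicza and Pete (2020) prove a more general inequality. One of their arguments avoids the decomposition by showing that the variance of a conditional expectation is a supermodular set function. Courtade (2024) obtains another generalization by linearizing an entropy inequality. These two arguments do not concern the components, so part (a) must still be proved separately.

In this paper we obtain (a) and (b) together from one subtraction, used twice. We write the defining recursion for a set of observations and subtract the recursion for the same set with one observation removed. The first use shows that the components are orthogonal. The second, applied to second moments, expresses $\sigma_{cn}^2-\sigma_{c-1,n}^2$ as a sum of nonnegative terms. Part (a) holds because the sum is at least one of its terms, and part (b) holds because the sum gains terms as $c$ grows.

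The ingredients are known. The orthogonality is Hoeffding's, and deriving it by induction from the recursion is familiar in functional analysis of variance (Owen (2013, Appendix A)). The formula for the increment is a case of the formula for an expected conditional variance in Bousquet and Houdré (2019, proof of Lemma 3.1). Our contribution is the observation that this formula gives the whole theorem, so that the remaining steps of the earlier proofs can be dropped.

Section 2 states the theorem and compares the proofs, section 3 gives brief applications, and section 4 concludes. The proof is in the Appendix and uses none of the results just cited.

## 2 The order of magnitude of U-statistics

Let $Z_1,\dots,Z_n$ be independent and identically distributed (IID) with law $F$, and let $1\le k\le n$. For a symmetric measurable kernel $\phi_n$ with $E\phi_n^2(Z_1,\dots,Z_k)<\infty$, put

$$u_n=\binom nk^{-1}\sum_{(n,k)}\phi_n(Z_{i_1},\dots,Z_{i_k}),\tag{1}$$

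where $\sum_{(n,k)}$ runs over $1\le i_1<\dots<i_k\le n$. Write $\theta_n=E\phi_n(Z_1,\dots,Z_k)$ and $\sigma_{0n}^2=0$. For $1\le c\le k$, let

$$\phi_{cn}(z_1,\dots,z_c)=\int\phi_n(z_1,\dots,z_k)\,dF(z_{c+1})\cdots dF(z_k),\qquad \sigma_{cn}^2=Var(\phi_{cn}(Z_1,\dots,Z_c)).$$

The functions $h_n^{(1)},\dots,h_n^{(k)}$ are defined in turn by

$$\phi_{cn}(z_1,\dots,z_c)=\theta_n+\sum_{j=1}^c\sum_{(c,j)}h_n^{(j)}(z_{i_1},\dots,z_{i_j}),\qquad c=1,\dots,k.\tag{2}$$

Substituting the case $c=k$ into (1) gives the H-decomposition

$$u_n=\theta_n+\sum_{j=1}^k\binom kj H_n^{(j)},\qquad H_n^{(j)}=\binom nj^{-1}\sum_{(n,j)}h_n^{(j)}(Z_{i_1},\dots,Z_{i_j}).\tag{3}$$

The following is the theorem of Yao and Martins-Filho, together with the finite sample statements from which we deduce it.

**Theorem 1.** *Let $Z_1,\dots,Z_n$ be IID, and let $\phi_n$ be a symmetric, square integrable kernel of degree $k\le n$. Then:*

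*(a) For $1\le j\le k$, we have $E(H_n^{(j)})=0$ and*

$$Var\big(H_n^{(j)}\big)\le\binom nj^{-1}\big(\sigma_{jn}^2-\sigma_{j-1,n}^2\big)\le j^jn^{-j}\sigma_{jn}^2 .$$

*In particular, for fixed $j$ and $n\to\infty$,*

$$Var\big(H_n^{(j)}\big)=O\Big(n^{-j}\sum_{c=1}^j\sigma_{cn}^2\Big)=O\big(n^{-j}\sigma_{jn}^2\big)\quad\text{and}\quad H_n^{(j)}=O_p\big((n^{-j}\sigma_{jn}^2)^{1/2}\big).$$

*(b) The increments $\sigma_{cn}^2-\sigma_{c-1,n}^2$, $1\le c\le k$, are nonnegative and nondecreasing in $c$. In particular,*

$$\frac{\sigma_{cn}^2}{c}\le\frac{\sigma_{c'n}^2}{c'}\qquad\text{for }1\le c\le c'\le k.$$

Square integrability is implicit in the original statement, and we assume no moment bound that is uniform in $n$. If $\phi_n$ is only integrable but $\sigma_{jn}^2<\infty$, the theorem can be applied to the kernel $\phi_{jn}$, which has the same $\sigma_{cn}^2$ and $H_n^{(c)}$ for $c\le j$.

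The first inequality in (a) is an equality when $k=j$ and $\phi_n=\prod_{i=1}^j g(z_i)$ with $Eg(Z_1)=0$. The inequality in (b) is an equality when $\phi_n=\sum_{i=1}^k g(z_i)$.

To see what the proof saves, consider the most economical version of the earlier arguments that we can assemble. The overlap count and the inversion can be omitted, and orthogonality can be obtained by induction. Part (b) then still needs an argument of its own. The usual one groups the components by degree to get

$$\sigma_{cn}^2=\sum_{j=1}^c\binom cj Var\big(h_n^{(j)}(Z_1,\dots,Z_j)\big)$$

and checks that $c\binom{c'}j\ge c'\binom cj$. The alternative is to prove supermodularity separately. The proof in the Appendix needs neither, because the single formula (6) that gives (a) also displays the monotonicity in (b). Against this streamlined version the saving is that one stage. Against the published proof, every stage other than orthogonality is removed.

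## 3 Applications: projections and a nonparametric estimator

### 3.1 Previous literature

Fix $k\ge2$ and suppose that $\sigma_{jn}^2=o(n^{j-1})$ for $j=2,\dots,k$. By part (a), $nE\big((H_n^{(j)})^2\big)\to0$ for each such $j$, so (3) gives

$$\sqrt n\,\big(u_n-\theta_n-kH_n^{(1)}\big)=o_p(1).$$

Since $\sigma_{jn}^2\le\sigma_{kn}^2\le E\phi_n^2$, the condition holds when $E\phi_n^2=o(n)$. The case $k=2$ is Lemma 3.1 of Powell et al. (1989), as Yao and Martins-Filho point out.

The statement about increments also contains the inequality of Efron and Stein (1981). Regard a symmetric, square integrable statistic $S$ of $Z_1,\dots,Z_n$ as a kernel of degree $n$. Its variance is the sum of $n$ increments, and the last is the largest. Hence

$$Var(S)\le n\big(\sigma_{nn}^2-\sigma_{n-1,n}^2\big)=nE\big(Var(S\mid Z_1,\dots,Z_{n-1})\big).$$

### 3.2 The integrated squared density

Return to the kernel $\phi_n(z_1,z_2)=a_n^{-1}K((z_1-z_2)/a_n)$ of the introduction, and assume $f\le\bar f<\infty$ and $\int K^2<\infty$. A change of variables gives $0\le\phi_{1n}\le\bar f$ and $E\phi_n^2\le\bar fa_n^{-1}\int K^2$. Thus $\sigma_{1n}^2=O(1)$ and $\sigma_{2n}^2=O(a_n^{-1})$, and Theorem 1 yields the familiar rates

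$$u_n-\theta_n=2H_n^{(1)}+H_n^{(2)}=O_p(n^{-1/2})+O_p(n^{-1}a_n^{-1/2}).$$

## 4 Summary and conclusion

For IID data and a symmetric, square integrable kernel, both parts of the theorem of Yao and Martins-Filho follow from one formula for the variance gained by conditioning on one more observation. The formula comes directly from the definition of the H-decomposition. Since the argument is carried out at a fixed sample size, the dependence of the kernel on $n$ requires no extra work.

## Appendix

**The proof of Theorem 1:** Fix $n$ and write $[c]=\{1,\dots,c\}$. All index sets below are subsets of $[n]$ with at most $k$ elements. For $A=\{i_1<\dots<i_c\}$ put

$$\phi_A=\phi_{cn}(Z_{i_1},\dots,Z_{i_c}),\qquad h_A=h_n^{(c)}(Z_{i_1},\dots,Z_{i_c}),$$

and let $\phi_\emptyset=h_\emptyset=\theta_n$. Definition (2) becomes

$$\phi_A=\sum_{B\subseteq A}h_B.\tag{4}$$

All these variables are square integrable, since each $\phi_A$ is a conditional expectation of the kernel and each $h_A$ is a linear combination of the $\phi_B$.

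Fix $i$, and let $W$ be a square integrable function of the observations other than $Z_i$. If $i\in A$, then by symmetry, integrating $Z_i$ out of $\phi_A$ gives $\phi_{A\setminus\{i\}}$. So, by Fubini's theorem and (4),

$$0=E\big((\phi_A-\phi_{A\setminus\{i\}})W\big)=\sum_{B:\ i\in B\subseteq A}E(h_BW).\tag{5}$$

By induction on $|A|$, the terms with $B\ne A$ vanish (there are none when $A=\{i\}$), and hence $E(h_AW)=0$. Taking $W=1$ shows that $E(H_n^{(j)})=0$. Given two distinct sets, name them $A$ and $C$ so that some $i$ lies in $A\setminus C$. Taking $W=h_C$ gives $E(h_Ah_C)=0$.

Squaring (4) and taking expectations therefore gives $\theta_n^2+\sigma_{|A|,n}^2=\sum_{B\subseteq A}E(h_B^2)$. Subtract the case $A=[c]\setminus\{1\}$ from the case $A=[c]$:

$$\sigma_{cn}^2-\sigma_{c-1,n}^2=\sum_{B:\ 1\in B\subseteq[c]}E(h_B^2).\tag{6}$$

*Part (b).* The terms in (6) are nonnegative, and increasing $c$ only adds terms. So the increments are nonnegative and nondecreasing. The average of the first $c$ increments is $\sigma_{cn}^2/c$, which is therefore nondecreasing too.

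*Part (a).* $H_n^{(j)}$ is the average of $\binom nj$ orthogonal, centered variables, each distributed as $h_{[j]}$. Also, $E(h_{[j]}^2)$ is one of the terms in (6) for $c=j$. Hence

$$Var\big(H_n^{(j)}\big)=\binom nj^{-1}E\big(h_{[j]}^2\big)\le\binom nj^{-1}\big(\sigma_{jn}^2-\sigma_{j-1,n}^2\big)\le j^jn^{-j}\sigma_{jn}^2,$$

where the last step uses $\binom nj\ge(n/j)^j$. The two $O(\cdot)$ bounds are equivalent because $\sigma_{jn}^2\le\sum_{c=1}^j\sigma_{cn}^2\le j\sigma_{jn}^2$ by (b). The $O_p$ bound follows from Chebyshev's inequality, with $H_n^{(j)}=0$ almost surely when $\sigma_{jn}^2=0$. $\square$
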